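# A selection rule with $O(n^{5/3}m^{2/3})$ pushes for the preflow-push max-flow algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preflow-push method of Goldberg and Tarjan leaves open which active node, and which eligible edge out of it, is used in each step. On a network with $n$ nodes and $m$ edges, the highest-level selection rule needs $O(n^2\sqrt m)$ pushes, and this bound is tight for that rule. We give a deterministic rule, choosing both the node and the edge, for which the number of pushes and the running time are $O(n^{5/3}m^{2/3})$. The capacities are arbitrary nonnegative reals, and the basic operations of the method are unchanged. The new bound is smaller whenever $m=o(n^2)$. For $m=O(n)$ it is $O(n^{7/3})$ instead of $O(n^{5/2})$.

*Keywords:* Algorithms; Max-flow problem; Preflow-push method; Selection rules; Potential functions

## 1. Introduction

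The preflow-push method of Goldberg and Tarjan [9] computes a maximum flow by two local operations, pushes and relabelings. On a network with $n$ nodes and $m$ edges, every execution has $O(n^2)$ relabelings and $O(nm)$ saturating pushes. The remaining cost lies in the nonsaturating pushes, whose number depends on how the operations are selected.

Arbitrary selection gives $O(n^2m)$ pushes, and the FIFO rule gives $O(n^3)$ [9]. Cheriyan and Maheshwari [3] proved the bound $O(n^2\sqrt m)$ for the highest-level rule and showed that it is tight. Tunçel [13] removed their assumption on how edges are chosen, and Cheriyan and Mehlhorn [4] gave a short proof by a potential function. To our knowledge, no better bound in terms of $n$ and $m$ has been published for any selection rule in the unmodified method.

We give a rule for which both the number of pushes and the running time are $O(n^{5/3}m^{2/3})$. This gains a factor of $(n^2/m)^{1/6}$. The rule chooses the eligible edge as well as the active node, and it looks ahead along short paths. Every push still crosses a single edge and sends as much flow as possible. The implementation uses only arrays, lists and a stack. There is no gain when $m=\Theta(n^2)$, and we do not know whether the new bound is tight.

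The idea is to make it expensive for excess to climb. We first arrange that the active nodes have disjoint descending paths of length $L$, each wide enough for the excess of its first node. From such a state, no active node can be raised by $3L$ levels unless $L^2$ relabelings are performed in total. We then move the excess down in depth-first order, so that it can climb only together with the node from which it started. As a result, $O(n^2/L^2)$ passes over the network suffice.

Faster max-flow algorithms exist, but they change the method or do not use it. Dynamic trees send flow along a whole path in one operation [9]. Excess scaling [1] restricts the amount pushed, and takes $O(nm+n^2\log U)$ time for integer capacities up to $U$. Orlin and Gong [12] obtain a strongly polynomial bound of $O(nm\log n/(\log\log n+\log(m/n)))$ by also contracting cycles and allowing negative excess. The problem itself can be solved in $O(nm)$ time [11], and in $m^{1+o(1)}$ time for polynomially bounded integer capacities [2]. Our result concerns the unmodified method and does not improve these bounds.

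Several ingredients come from earlier work. Collecting excess on a sparse set of levels is an idea of Cherkassky [5]. Galil [7] built on it to obtain a blocking-flow algorithm with running time $O(n^{5/3}m^{2/3})$. His algorithm saves time by representing paths as single edges, so it does not give such a bound for pushes across individual edges. Depth-first advancing and retreating goes back to Dinic [6], and returning blocked excess to its sender goes back to Karzanov [10]. Goldberg [8] looks ahead along eligible paths of bounded length. Our potential function is a truncated version of the one in [9]. The main new step is the quadratic price of climbing (Claim 4).

Section 2 fixes the notation and recalls the method. Section 3 presents and analyzes the rule.

## 2. Maximum flows and the preflow-push method

### 2.1. The problem

A network consists of a directed graph $G=(V,E)$, distinct nodes $s$ and $t$, and capacities $cap:E\to\mathbb R_{\ge0}$. As usual, $G$ has no loops or parallel edges and its underlying undirected graph is connected, so $n-1\le m\le n^2$. Antiparallel edges are allowed. Put $V^+=V\setminus\{s,t\}$.

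For a function $f$ on $E$, let $excess(v)$ be the sum of $f$ over the edges entering $v$ minus its sum over the edges leaving $v$. We call $f$ a *preflow* if $0\le f\le cap$ and $excess(v)\ge0$ for all $v\in V^+$. A node is *active* if it lies in $V^+$ and has positive excess. A *flow* is a preflow without active nodes. The task is to find a flow that maximizes $excess(t)$.

### 2.2. The method

Extend $cap$ and $f$ by zero to all ordered pairs of nodes. The *residual capacity* of $(v,w)$ is
$$r(v,w)=cap(v,w)-f(v,w)+f(w,v),$$
and $(v,w)$ is a *residual edge* if $r(v,w)>0$. Each node $v$ has an integer label $d(v)$, also called its *level*. A residual edge $(v,w)$ is *eligible* if $d(w)<d(v)$.

A *push* across an eligible edge $(v,w)$, with $v$ active, sends $\delta=\min(excess(v),r(v,w))$ units from $v$ to $w$. It lowers $r(v,w)$ and $excess(v)$ by $\delta$, and raises $r(w,v)$ and $excess(w)$ by $\delta$. The push is *saturating* if $\delta=r(v,w)$. Otherwise it is *nonsaturating*, and it leaves $v$ inactive. A *relabeling* adds one to the label of an active node that has no eligible outgoing edge.

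**Table 1.** The method, with the same operations as in [4].

```
saturate the edges leaving s, and put zero flow on the others;
give s the label n, and every other node the label 0;
while some node is active
  { select an active node v;
    if some edge leaving v is eligible
        select one and push across it;
    else
        relabel v; }
```

A *selection rule* makes the two selections in Table 1. We use the following facts from [9, Section 3]; see also [4, Proposition 1].

**Proposition 1.** *Under any selection rule, $0\le d(v)<2n$ for all $v$, and*
$$d(v)\le d(w)+1\quad\text{for every residual edge }(v,w).\tag{1}$$
*There are at most $2n^2$ relabelings and at most $2nm$ saturating pushes. The method terminates with a maximum flow.*

By (1), an eligible edge descends exactly one level.

## 3. The outlet selection rule

Let $L=\lceil (n^2/m)^{1/3}\rceil$. An *outlet* of an active node $v$ is a path that starts at $v$, lies in $V^+$, and consists of $L$ eligible edges, each with residual capacity at least $excess(v)$. A state of the method is *prepared* if the active nodes have pairwise node-disjoint outlets. An outlet has $L+1$ nodes, so a prepared state has at most $n/L$ active nodes.

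The *outlet rule* works in rounds until no node is active. A round consists of a *preparation* (Table 2) followed by a *sweep* (Table 3).

Call a nonsaturating push *merging* if it enters $s$, $t$, or a node that is already active. An *event* is a relabeling, a saturating push, or a merging push. Thus a push that is not an event transfers the whole excess of a node to an inactive node of $V^+$. Given a path of eligible edges whose first node is active, to *move along* the path is to push across its edges in order, stopping after the first event or at the end of the path.

**Table 2.** The preparation.

```
start with no reserved paths;
while some active node v is not the first node of a reserved path
  { let P consist of v alone;     /* x denotes the last node of P */
    while P has fewer than L edges, x is in V+,
          x is on no reserved path, and some edge (x,y) is eligible
        append (x,y) to P;
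    if P is an outlet of v and x is on no reserved path
        reserve P;
    else
      { move along P;
        if x is on a reserved path Q
          { cancel the reservation of Q;
            if the move along P had no event, move along Q; }
        else if the move along P had no event
            relabel x; } }
```

The sweep lowers a threshold $\lambda$ in steps of $L$. For each value of $\lambda$ it clears the levels above $\lambda$ by depth-first *probes*.

**Table 3.** The sweep.

```
choose ρ in {0,...,L-1} such that
    at most n/L nodes v have d(v) ≡ ρ (mod L);
let λ be the least integer ≥ 2n with λ ≡ ρ (mod L);
while λ ≥ 0
  { λ := λ - L;                                    /* stage λ */
    while some active node v has d(v) > λ
        probe(v); }

probe(v):                                          /* v is the root */
let the stack consist of v alone;
while the stack is not empty
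  { let x be the top node, and p the node below it, if any;
    if x is not active
        remove x from the stack;
    else if p exists and d(x) > d(p)
        push across (x,p);                         /* retreat */
    else if some edge (x,y) is eligible
      { push across (x,y);                         /* advance */
        if this push made y active and d(y) > λ
            put y on the stack; }
    else
      { relabel x;
        if this is relabeling number L² of the sweep
            end the sweep at once; } }
```

Any choices left open in Tables 2 and 3 may be made arbitrarily.

**Theorem 2.** *The outlet rule performs only steps permitted by Table 1. For arbitrary nonnegative real capacities, it makes $O(n^{5/3}m^{2/3})$ nonsaturating pushes.*

**Proof.** We analyze the preparation first, then the effect of a prepared state on the labels, and finally the sweep.

**Claim 3.** *A preparation performs only permitted steps and ends in a prepared state. If it contains $k$ events, then it makes at most $2Lk$ pushes, and its outer loop has at most $2k+n/L$ iterations.*

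*Proof.* We maintain the invariant that the reserved paths are node-disjoint outlets of their first nodes. No node of $P$ other than $x$ lies on a reserved path, so reserving $P$ preserves the invariant. Any other iteration operates only on $P$ and, if it exists, on $Q$. The paths that stay reserved are disjoint from both, so they remain outlets.

We next show that an iteration that does not reserve $P$ has exactly one event. This is clear if the move along $P$ has an event, so suppose it has none. Then $x$ is now active, and before the move every edge of $P$ had residual capacity greater than $excess(v)$. There are two cases.

* *The node $x$ lies on a reserved path $Q$.* Then $x$ is not the first node of $Q$. If $x=v$, this follows from the choice of $v$. If $x\ne v$, it holds because a push into the active first node of $Q$ would have been an event. Since $P$ and $Q$ share only $x$, the path $Q$ is still an outlet. The move along $Q$ is therefore permitted, and it has an event at the latest when it enters the active node $x$.

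* *The node $x$ lies on no reserved path.* Then $P$ was not an outlet, so it has fewer than $L$ edges. Hence the inner loop stopped because no edge leaving $x$ was eligible. The move creates only residual edges that ascend, so the relabeling of $x$ is permitted.

Thus exactly $k$ iterations do not reserve a path. Each of them makes at most $2L$ pushes and cancels at most one reservation. At most $n/L$ paths are reserved at any time, so at most $k+n/L$ iterations reserve a path. When the loop ends, the invariant says that the state is prepared. ∎

The next claim holds for any continuation of the method from a prepared state.

**Claim 4.** *Suppose that fewer than $L^2$ relabelings have been performed since a prepared state. Then every node that is now active has been relabeled fewer than $3L$ times since that state.*

*Proof.* Use the subscript $0$ for the prepared state and $1$ for the present state. Put
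$$\ell(v)=d_1(v)-d_0(v),\qquad g(x,y)=r_0(x,y)-r_1(x,y).$$
Then $g(x,y)=-g(y,x)$ is the net amount pushed from $x$ to $y$ between the two states.

Suppose that a node $b$ is now active and $\ell(b)\ge3L$. Since $\sum_v\ell(v)<L^2$, fewer than $L$ nodes have $\ell(v)\ge L$. Hence one of the $L$ disjoint pairs
$$\{L,L+1\},\ \{L+2,L+3\},\ \dots,\ \{3L-2,3L-1\},$$
say $\{j,j+1\}$, contains no value of $\ell$. Let $X=\{v:\ell(v)\ge j+2\}$. Then $b\in X\subseteq V^+$, $|X|<L$, and
$$\ell(x)\ge\ell(y)+3\quad\text{for all }x\in X,\ y\notin X.\tag{2}$$

First, $g(x,y)\ge0$ whenever $x\in X$ and $y\notin X$. Otherwise $r_0(y,x)\ge g(y,x)>0$ and $r_1(x,y)\ge g(y,x)>0$. By (1),
$$d_0(y)\le d_0(x)+1\quad\text{and}\quad d_1(x)\le d_1(y)+1.$$
Adding these inequalities gives $\ell(x)\le\ell(y)+2$, which contradicts (2).

Second, let $v\in X$ be active in the prepared state. Its outlet has more than $|X|$ nodes, so it contains an edge $e_v=(x,y)$ with $x\in X$ and $y\notin X$. We have $d_0(x)=d_0(y)+1$, and so $d_1(x)\ge d_1(y)+4$ by (2). Now (1) implies $r_1(e_v)=0$. Therefore
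$$g(e_v)=r_0(e_v)\ge excess_0(v).$$

The edges $e_v$ are distinct because the outlets are disjoint. The two observations together give
$$\sum_{v\in X}excess_1(v)=\sum_{v\in X}excess_0(v)-\sum_{x\in X,\,y\notin X}g(x,y)\le0.$$
But every term on the left is nonnegative, and the term of $b$ is positive. This is a contradiction. ∎

**Claim 5.** *A probe performs only permitted steps. No node on the stack has a larger label than the root at the moment it receives a push. If the probe runs to completion, then the active nodes above level $\lambda$ afterwards are exactly those from before the probe, except for the root. The probe does not relabel any of them.*

*Proof.* Write the stack as $x_0,\dots,x_h$, with root $x_0$ and top $x_h$. We show that its nodes are distinct and satisfy
$$d(x_0)\ge d(x_1)\ge\dots\ge d(x_{h-1}),\tag{3}$$
$$r(x_i,x_{i-1})\ge\sum_{j=i}^{h}excess(x_j)\qquad(1\le i\le h).\tag{4}$$
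These properties hold initially. They survive the removal of an inactive top node and the relabeling of the top node.

Consider a retreat. By (4), the edge $(x_h,x_{h-1})$ has residual capacity at least $excess(x_h)>0$. It descends, so it is eligible, and the push is permitted. The push lowers both sides of (4) for $i=h$ by the same amount and leaves the other inequalities unchanged. Its receiver has label at most $d(x_0)$ by (3).

Consider an advance across $(x_h,y)$. Since there was no retreat, either $h=0$ or $d(x_h)\le d(x_{h-1})$. So the labels are nonincreasing along the whole stack, and $d(y)$ is smaller than all of them. In particular, $y$ is not on the stack. If $y$ is not added, the right-hand sides in (4) only decrease. If $y$ is added, it was inactive before the push. Then the old inequalities are unchanged, and the new one holds because $r(y,x_h)$ has increased by exactly the present excess of $y$. Property (3) holds in both cases.

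For the last two assertions, note that an active node outside the stack is never put on it. Such a node therefore stays active and keeps its label. An inactive node above level $\lambda$ that is activated by an advance is put on the stack, and nodes leave the stack only when they are inactive. ∎

**Claim 6.** *A sweep with $R'$ relabelings and $S'$ saturating pushes makes at most $2n+R'+4LS'$ nonsaturating pushes.*

*Proof.* Let $d_0$ be the labeling at the start of the sweep. By Claim 3, the state at that time is prepared.

We first count the probes. Stage $\lambda$ relabels only nodes above level $\lambda$, and its pushes involve only nodes at level $\lambda$ or higher. Hence, when stage $\lambda$ begins:

* no active node is above level $\lambda+L$;
* no node at level $\lambda+L$ or lower has been relabeled in this sweep;
* no node below level $\lambda+L$ has had its excess changed in this sweep.

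By Claim 5, each root $v$ of stage $\lambda$ is active when the stage begins, keeps its label until its own probe starts, and is a root only once in the stage. Its label at the start of its probe is thus $d_0(v)$, and
$$\lambda<d_0(v)\le\lambda+L.\tag{5}$$
It follows that no node is a root twice in the sweep.

If $d_0(v)=\lambda+L$, then $d_0(v)\equiv\rho\pmod L$, and there are at most $n/L$ such nodes. If $d_0(v)<\lambda+L$, then $v$ was active in the prepared state, and again there are at most $n/L$ such nodes. So the sweep has at most $2n/L$ probes.

Next we bound the label of a root $v$ during its probe. Immediately after a relabeling, $v$ is active. Unless that relabeling ends the sweep, Claim 4 applies. Together with (5), this shows that
$$d(v)<\lambda+4L\tag{6}$$
whenever the probe makes a push.

Now define the potential
$$\Phi=\sum_{x\text{ active and on the stack}}\bigl(d(x)-\lambda\bigr).$$
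It is never negative, and it is zero between probes. It changes as follows.

* Starting a probe increases $\Phi$ by at most $L$, by (5).
* A relabeling increases $\Phi$ by one.
* A saturating push can add only the term of its receiver. By Claim 5 and (6), it increases $\Phi$ by at most $4L$.
* A nonsaturating push across $(x,y)$ removes the term $d(x)-\lambda$ and adds at most $d(y)-\lambda=d(x)-\lambda-1$. It decreases $\Phi$ by at least one.

Removing an inactive node from the stack does not change $\Phi$. The number of nonsaturating pushes is therefore at most the total increase of $\Phi$, which is at most $(2n/L)L+R'+4LS'$. ∎

We can now finish the proof of Theorem 2. All steps are permitted by Claims 3 and 5, so Proposition 1 applies. Let $R\le2n^2$ and $S\le2nm$ be the total numbers of relabelings and saturating pushes.

Fewer than $n$ nodes are active initially. A saturating push increases their number by at most one, a merging push decreases it by one, and the other operations leave it unchanged. Hence there are at most $n+S$ merging pushes, and at most $n+R+2S$ events in the entire execution. By Claim 3, all preparations together make at most $2L(n+R+2S)$ pushes.

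A sweep that is not ended early completes a stage with $\lambda<0$, after which no node is active. So every round except possibly the last contains at least $L^2$ relabelings, and there are at most $1+R/L^2$ rounds. Summing Claim 6 over the rounds, we find that the number of nonsaturating pushes is at most
$$2L(n+R+2S)+2n\Bigl(1+\frac{R}{L^2}\Bigr)+R+4LS=O\Bigl(nmL+\frac{n^3}{L^2}\Bigr).$$
Since $m\le n^2$, we have $(n^2/m)^{1/3}\le L\le2(n^2/m)^{1/3}$. Both terms are therefore $O(n^{5/3}m^{2/3})$. □

The $O(nm)$ saturating pushes are within the same bound. So is the work of making the selections, as we now show. We count an addition, subtraction or comparison of reals as one step.

**Theorem 7.** *The preflow-push method with the outlet rule can be implemented to run in $O(n^{5/3}m^{2/3})$ time and $O(m)$ space.*

**Proof.** Eligible edges are found with the current-edge pointers of [9]. Each node $v$ has a pointer into its list of neighbors. A search advances the pointer past neighbors $w$ for which $(v,w)$ is not eligible, and a relabeling of $v$ resets it. A skipped pair cannot become eligible before $v$ is relabeled: labels never decrease, and $r(v,w)$ increases only through a push from $w$, which requires $d(w)>d(v)$. This remains true when the search is made at an inactive node, as may happen in Table 2. Each list is traversed at most $2n$ times, so the searches cost $O(1)$ each plus $O(nm)$ in total.

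During a preparation, every node stores a pointer to the reserved path containing it, if there is one. The active nodes that do not start a reserved path are kept in a doubly linked list. Initialization takes $O(n)$ time. Apart from advancing current-edge pointers, an iteration of the outer loop takes $O(L)$ time. By Claim 3, a preparation with $k$ events takes $O(n+Lk)$ time.

At the start of a sweep, we sort the nodes into buckets by label and choose $\rho$, in $O(n)$ time. By (5) and Claim 5, the roots of stage $\lambda$ are found in one pass through the buckets $\lambda+1,\dots,\lambda+L$. Every stack insertion is caused by a push or by the start of a probe. Apart from advancing current-edge pointers, a sweep thus takes $O(n)$ time plus $O(1)$ per push or relabeling.

There are $O(n^2/L^2)$ rounds and $O(nm)$ events, so the total time is $O(nmL+n^3/L^2)=O(n^{5/3}m^{2/3})$. The reserved paths are disjoint and the stack contains no node twice, so the space is $O(m)$. □
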